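# Parallel Unmasking Can Make a Perfect Denoiser Far Less Random Than Its Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion language models draw several tokens independently in each round, and the resulting error is often pictured as surplus randomness. Amin, Yin and Khanna (2026) prove that an exact denoiser inflates entropy on two tokens and leave longer sequences open. We show that inflation fails from three tokens on, and we determine exactly how badly. Fix any reveal schedule that ignores token values. Over all vocabularies and targets, the worst-case fraction of the data's entropy kept at temperature one equals the least probability that a token is revealed no later than the first round with two or more tokens. For $N$ equal rounds, this fraction tends to $1/N$ as the length grows. Binary targets attain the limit, and they lose at least as much at every fixed temperature. The failure also occurs in simple models: barring ties, a fixed number of rounds reduces a long mixture of i.i.d. topics to a single topic. Finally, we prove two inequalities that do hold at temperature one for every length. The equal-grid sampler keeps an explicit share of every sequence's probability, and a randomly shifted grid never increases the reverse KL divergence to independence.

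## 1 Introduction

A masked diffusion model saves time by filling many positions per round, each drawn independently from the denoiser (Sahoo et al., 2024). Even exact predictions then give the wrong joint law. Amin, Yin and Khanna (2026) recover much of the lost quality by sharpening, and they offer an explanation: independent draws inject randomness that sharpening takes back out. For two tokens that share a round with probability $c$, they prove that the exact denoiser's output law $\pi_1$ satisfies

$$H(\pi_1)\ge H(P)+c\,I(X_1;X_2).\tag{1}$$

They ask whether this extends to longer sequences, and they report $H(\pi_1)>H(P)$ on all 280 small targets that they enumerated.

We find that it does not extend, and that almost all of the entropy can vanish. With two tokens, nothing is generated after a faulty draw. With three, the last token can condition on the fault, and an exact denoiser treats it as evidence. Suppose that in ordinary documents the first two tokens agree and the third is highly random, while a rare class of boilerplate has unrelated first tokens and a predictable third. If the first two tokens are drawn together, they usually disagree. The denoiser correctly infers boilerplate, and the entropy of the third token is lost.

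Our contributions are the following.

1. **The exact worst case.** For every value-independent schedule, we compute the least fraction of entropy kept at temperature one, over all vocabularies. The same constant governs log-perplexity under the true law. On a fixed vocabulary, long sequences attain it asymptotically for any fixed grid (Section 2).
2. **Collapse in topic models.** On long mixtures of i.i.d. topics with no ties, a fixed grid keeps one topic. In a symmetric ensemble of weak topic models, entropy falls with probability tending to one half (Section 3).
3. **Replacements for (1).** We prove a floor on every output probability and a contraction toward independence. On equal grids at temperature one, every fixed dependent target has output error of order exactly $N^{-2}$ (Section 4).

**Relation to prior work.** Most analyses bound a divergence from the target, either averaged over reveal paths (Lavenant and Zanella, 2025; Chen et al., 2025) or after mixing them (Wu, 2026, who also randomizes grids). Such bounds do not determine the sign of the entropy change. Baule (2026) computes generative perplexity exactly for Markov data. Known entropy losses come from finite precision (Zheng et al., 2024) or confidence gating (Fang et al., 2026), and our sampler uses neither. Feng et al. (2025) and Liang et al. (2026) lower-bound sequence errors. We borrow the latter's device of sharing labels between positions, and we add a mixture component that turns one disagreement into a global collapse. Li et al. (2026) show that exact conditionals attenuate interactions near a product law, and Theorem 5 is a global counterpart. To our knowledge, (1) was the only previous comparison of output and data entropy for this sampler on general targets.

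## 2 How Much Entropy Can a Perfect Denoiser Lose?

**The sampler.** A target $P$ is a full-support law on $\mathcal V^L$, with $L\ge2$ and $V=|\mathcal V|\ge2$. Logarithms are natural. A reveal path $S=(S_1,\dots,S_N)$ is an ordered partition of $[L]$, with empty blocks allowed. It is drawn from a law $\nu$, independently of token values. Put $A_k=S_1\cup\dots\cup S_k$. In round $k$, each $i\in S_k$ is drawn independently with probabilities proportional to $P(X_i=\cdot\mid x_{A_{k-1}})^\lambda$, where $\lambda>0$ is the inverse temperature. The output law is $\pi_\lambda$. In particular,

$$\pi_1=\mathbb E_S\,Q^S,\qquad Q^S(x)=\prod_{k}\prod_{i\in S_k}P(x_i\mid x_{A_{k-1}}).$$

A *grid* $0=a_0<\dots<a_N=1$ with $N\ge2$ assigns positions to rounds independently, with probabilities $\delta_k=a_k-a_{k-1}$. This is the standard masked diffusion sampler. The *equal grid* has $\delta_k=1/N$.

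We also track $\mathcal E(\pi)=\mathbb E_{X\sim\pi}[-\log P(X)]$, which is $L$ times the log generative perplexity when the evaluator is the true law. Note that $\mathcal E(\pi)\ge H(\pi)$ and $\mathcal E(P)=H(P)$.

### 2.1 Only tokens with a clean context are safe

Let $T$ be the first round with $|S_T|\ge2$, and set $T=N$ if there is none. Call the positions in $A_T$ *clean*, because their contexts were generated one token at a time. Define

$$\rho(\nu)=\min_{i\in[L]}\Pr(i\in A_T).$$

Write $\operatorname{TC}(X_B\mid X_A)=\sum_{i\in B}H(X_i\mid X_A)-H(X_B\mid X_A)\ge0$, computed under $P$.

**Theorem 1 (The exact worst case).** *For every reveal law $\nu$ and every target $P$,*

$$H(\pi_1)\ge\rho(\nu)\,H(P)+\mathbb E_S\operatorname{TC}(X_{S_T}\mid X_{A_{T-1}}).\tag{2}$$

*The constant cannot be improved. Taking infima over all finite vocabularies and all targets,*

$$\inf_P\frac{H(\pi_1)}{H(P)}=\inf_P\frac{\mathcal E(\pi_1)}{H(P)}=\rho(\nu).$$

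Clean tokens carry at least their joint data entropy, which gives (2). For the converse, we put almost all the entropy in the token least likely to be clean and use the other tokens to detect shared rounds (Appendix A.2).

For $L=2$ we have $\rho=1$, and (2) is exactly (1). For $L\ge3$, every grid has $\delta_1\le\rho<1$, so entropy inflation fails on every grid. Three tokens in two equal rounds give $\rho=7/8$. For a fixed grid, $\rho\to\delta_1$ as $L\to\infty$. For equal grids and $L\ge3$,

$$\rho=\Theta\Big(\min\Big\{1,\ \frac1N+\frac N{L^2}\Big\}\Big).\tag{3}$$

The worst case therefore deteriorates as rounds are added, until $N$ is of order $L$, and it recovers only at order $L^2$. At $L=1024$, it is about $1/64$ for 64 rounds and below $0.4\%$ for 1,024 rounds.

### 2.2 Small vocabularies and other temperatures do not prevent collapse

The extremal targets in Theorem 1 use large vocabularies. On long sequences, two symbols suffice.

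**Theorem 2 (Collapse on a fixed vocabulary).** *Fix $V$ and let $L\to\infty$. In both parts, one sequence of targets works for every fixed $\lambda>0$.*

**(a) Few rounds.** *For every fixed grid, there are targets with*

$$H(P)=(1-o(1))L\log V\qquad\text{and}\qquad H(\pi_\lambda)\le(\delta_1+o(1))H(P).$$

**(b) Linearly many rounds.** *Let $V=2^b$, fix $\varepsilon\in(0,1)$, and choose any documents $z=z_L\in\mathcal V^L$. There are targets with one-token marginals $(1+o(1))/V$ and $H(P)=(\varepsilon+o(1))L\log V$ for which the following holds. On equal grids with $L/N\to t\in(0,\infty)$,*

$$H(\pi_\lambda)\le\mathcal E(\pi_\lambda)\le(\beta+o(1))H(P),\qquad\beta=e^{-(1-\varepsilon)bt/4}.$$

*With probability at least $1-\beta-o(1)$, the output agrees with $z$ in all but $o(L)$ positions.*

At $\lambda=1$, part (a) matches (2), so $\delta_1$ is the limiting worst case on every vocabulary. Theorem 4 will match part (b) up to a constant in the exponent.

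Part (b) also bears on evaluation. Amin et al. show that per-output scores cannot detect collapse, and here an exact model falls into that blind spot. Choose $z$ with uniform symbol frequencies. The collapsed outputs then have nearly maximal unigram entropy, and the generator has lower perplexity than the data. For large $t$, almost every sample is a near-copy of one document.

## 3 Collapse Needs No Adversary

Consider a bag-of-words target

$$P=\sum_m\alpha_m\,p_m^{\otimes L},$$

with finitely many fixed positive weights and fixed full-support topics $p_m$. All of its conditionals are bounded away from zero. Let $\bar p=\sum_m\alpha_mp_m$.

**Theorem 3 (One topic survives).** *Fix a grid.*

**(a)** *Suppose that $\operatorname{KL}(\bar p\,\|\,p_m)$ has a unique minimizer $m_\star$, and put $\tilde p=\delta_1\bar p+(1-\delta_1)p_{m_\star}$. Then $\operatorname{TV}(\pi_1,\tilde p^{\otimes L})\le e^{-\Omega(L)}$, and*

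$$\frac{H(\pi_1)-H(P)}L\longrightarrow\Delta:=H(\tilde p)-\sum_m\alpha_mH(p_m).$$

*At any other fixed temperature, the output is also exponentially close to an i.i.d. law, provided that the maximizers in (5) below are unique.*

**(b)** *Take at least three topics $p_m=p+\varepsilon\xi_m$, where $p$ is nonuniform and has full support. Let $\xi=(\xi_m)$ be a bounded random tuple of zero-sum vectors, with a density invariant under $\xi\mapsto-\xi$. As $\varepsilon\to0$, the probability that $m_\star$ is unique and $\Delta<0$ tends to $1/2$.*

The first round draws many tokens from $\bar p$, whichever topic a real document would have had. The posterior concentrates on the topic closest to $\bar p$, as in Berk's (1966) theorem on misspecified models, and later rounds reinforce that choice. For weak topics, the entropy gained by blending is second order in $\varepsilon$. The entropy change from selecting one topic is first order and can have either sign.

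For example, mix $\operatorname{Bern}(0.1)^{\otimes L}$ and $\operatorname{Bern}(0.5)^{\otimes L}$ with weights $2/3$ and $1/3$. The data have entropy rate $0.448$ nats. With 16 equal rounds, the fair coin disappears and the output has entropy rate $0.343$.

## 4 In What Sense Is Parallel Sampling Too Random?

Let $P_i$ be the law of $X_i$, and let $\mu=P_1\otimes\dots\otimes P_L$.

### 4.1 Every sequence keeps a share of its probability

**Theorem 4 (A pointwise floor).** *On the equal grid with $N\ge2$ rounds, every target and every sequence $x$ satisfy*

$$\pi_1(x)\ge P(x)\,\big(e^{-L}\mu(x)\big)^{1/(2N-2)}.$$

*Consequently, with $p_{\min}=\min_{i,v}P_i(v)$,*

$$H(\pi_1)\ge(p_{\min}/e)^{L/(2N-2)}\,H(P).$$

The proof compares the equal grid with a *shifted grid*, whose $N$ round probabilities are

$$\frac1{N-1}\,(u,\ 1,\ \dots,\ 1,\ 1-u),\qquad u\sim\operatorname{Unif}(0,1).\tag{4}$$

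Averaging over $u$ turns the sampler's Riemann sum into an integral, up to two boundary terms. Only one of these can lower a sequence's probability, and it involves only the marginals (Appendix A.5).

Now fix $V=2^b$ and let $L/N\to t\in(0,\infty)$. Among targets with asymptotically uniform marginals, Theorems 2(b) and 4 place the worst limiting entropy ratio at temperature one between

$$(eV)^{-t/2}\qquad\text{and}\qquad V^{-t/(4\log2)}\approx V^{-0.36\,t}.$$

In this regime the worst case is therefore $V^{-\Theta(L/N)}$.

### 4.2 The sampler moves toward independence in reverse KL

The quantity that behaves monotonically is $\operatorname{KL}(\mu\,\|\,P)$, the multivariate form of lautum information (Palomar and Verdú, 2008).

**Theorem 5 (Contraction toward independence).** *Let $P\ne\mu$ and $\lambda=1$.*

**(a)** *For every $N\ge2$, the output law $\bar\pi$ of the shifted grid (4), with a fresh $u$ for each sample, satisfies*

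$$\operatorname{KL}(\mu\,\|\,\bar\pi)<\operatorname{KL}(\mu\,\|\,P).$$

**(b)** *On equal grids, the same inequality holds for all sufficiently large $N$. Moreover, with $G(x)=\sum_i\log\big(P_i(x_i)/P(x_i\mid x_{-i})\big)$, the following limit is finite and satisfies*

$$\lim_{N\to\infty}N^2\operatorname{KL}(P\,\|\,\pi_1)\ge\tfrac18\,\mathbb E_P\big[\max\{G,0\}^2\big]>0.$$

**(c)** *On an unshifted equal grid, the inequality can fail at small $N$. It fails for a target with $L=7$ and $N=2$.*

For uniform marginals, part (a) says that sampling increases $\sum_x\log P(x)$, even when it decreases Shannon entropy. It also shows that the shifted sampler is exact only on product laws.

Part (b) limits the benefit of mixing reveal paths. Amin et al. split the output error into a dependence cost of order $1/N$ and a mixing credit. For a fixed dependent target, the credit cancels that leading order but never the next one.

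## 5 Discussion and Conclusion

**Sampling errors become evidence.** A shared round first adds noise, and later rounds then explain that noise with whichever part of the data resembles it most. Inequality (1) sees only the first effect. Theorem 1 shows that the second can remove the entropy of every token generated afterwards.

**Low perplexity can be a symptom of parallelism.** The targets of Theorem 2(b) beat the data's perplexity with an exact denoiser and an exact evaluator. No fixed temperature undoes their collapse. This supports evaluating diversity across outputs, as Amin et al. recommend.

**Scope and limitations.** All results concern exact denoisers and value-independent schedules. We do not claim that trained models collapse in this way. The entropy bound of Theorem 4 weakens when some symbols are very rare, and its exponent differs from that of Theorem 2(b) by a constant factor. We do not know whether a dependent target can be sampled exactly at temperature one on a coarse, unshifted grid.

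## Appendix A: Proofs

### A.1 Preliminaries: shared labels and decoys

We use Fano's inequality in the following form. If two $\mathcal V^L$-valued variables differ with probability at most $\gamma$, then their entropies differ by at most $\gamma L\log V+\log2$.

A *shared-label source* is specified by a family of groups $g\subseteq[L]$. Each group has an independent label, uniform on a finite set. Token $i$ lists the labels of the groups containing $i$, and these lists are identified with elements of $\mathcal V$. The resulting law $P_0$ is uniform on its support.

Call a context $x_A$ *consistent* if $P_0(x_A)>0$. Given a consistent context, a token under $P_0$ copies the labels already shown and draws the others uniformly. This conditional is uniform on its support, so tempering leaves it unchanged.

The targets for Theorems 1 and 2 have the form

$$P=(1-w)P_0+wD,\qquad0<w\le\tfrac12,$$

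where the *decoy* $D$ has full support. By concavity of entropy and Fano's inequality,

$$(1-w)H(P_0)\le H(P)\le H(P_0)+wL\log V+\log2.$$

The *ideal sampler* uses the conditionals of $P_0$ on consistent contexts and the tempered conditionals of $D$ on inconsistent ones.

**Lemma 1.** *The true and ideal samplers can be coupled so that their outputs differ with probability at most $3L\sqrt w$ when $\lambda=1$. For general $\lambda$, the probability is at most $C_{V,\lambda}\,L\,w^{\min\{\lambda,1\}/2}$, with a constant depending only on $V$ and $\lambda$.*

*Proof.* Fix the reveal path. At most $L$ context sets $A$ are consulted. The ideal sampler reaches a given consistent $x_A$ with probability at most $P_0(x_A)$, because every label shown in $x_A$ must be drawn uniformly at least once. Hence the probability that it ever consults a consistent context with $P_0(x_A)<\sqrt w\,D(x_A)$ is at most $L\sqrt w$.

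On any other consistent context, the posterior weight of $D$ is at most $\sqrt w/(1-w)\le2\sqrt w$. At $\lambda=1$, the two predictions therefore differ by at most $2\sqrt w$ in total variation. For general $\lambda$, the true conditional is $(1+O_V(\sqrt w))$ times the ideal one on the ideal support, and it is at most $2\sqrt w$ elsewhere. Raising to the power $\lambda$ and normalizing gives distance $O_{V,\lambda}(w^{\min\{\lambda,1\}/2})$.

On an inconsistent context, the posterior weight of $D$ is one and the predictions coincide. Coupling the $L$ draws one at a time proves the lemma. ∎

### A.2 Proof of Theorem 1: the exact worst case

**Step 1: score a fixed path.** Each round before $T$ reveals at most one token. By the chain rule, $X_{A_{T-1}}$ has the same law under $Q^S$ as under $P$. The tokens of round $T$ are conditionally independent with the correct conditional marginals. With all entropies on the right computed under $P$,

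$$H(Q^S)\ge H(X_{A_{T-1}})+\sum_{i\in S_T}H(X_i\mid X_{A_{T-1}})=H(X_{A_T})+\operatorname{TC}(X_{S_T}\mid X_{A_{T-1}}).$$

**Step 2: average over paths.** As in Shearer's inequality (Chung et al., 1986), the chain rule and the fact that conditioning reduces entropy give

$$H(X_{A_T})\ge\sum_{i\in A_T}H(X_i\mid X_1,\dots,X_{i-1}).$$

The right side has expectation at least $\rho H(P)$. Concavity gives $H(\pi_1)\ge\mathbb E_SH(Q^S)$, which proves (2).

**Step 3: attain the constant.** Choose $i$ with $\Pr(i\in A_T)=\rho$. Let $n\to\infty$ with $L$ fixed, and take $V=2^n$. Every pair in $[L]\setminus\{i\}$ is a group with label in $[n]$. The singleton $\{i\}$ is a group with label in $\mathcal V$. The tokens other than $i$ then take values in a common set $\mathcal W\subset\mathcal V$ of size $n^{L-2}$.

Take $w=1/n$, and let $D$ have i.i.d. tokens with law

$$(1-1/n)\operatorname{Unif}(\mathcal W)+(1/n)\operatorname{Unif}(\mathcal V).$$

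Then $H(P)\ge(1-1/n)\log V$. Let $Y(x)$ count the tokens of $x$ outside $\mathcal W$. Since $P\ge wD$,

$$-\log P(x)\le Y(x)\log V+O_L(\log n).$$

Run the ideal sampler. If $i\notin A_T$, then round $T$ precedes the round of $i$ and contains two other positions. They draw their common label independently and disagree with probability $1-1/n$. So token $i$ is drawn in a consistent context with probability at most $\rho+1/n$.

Apart from that event, a token can leave $\mathcal W$ only through a draw from $D$, which does so with probability at most $1/n$. Thus $\mathbb EY\le\rho+(L+1)/n$ for the ideal sampler. By Lemma 1, $\mathbb EY\le\rho+o(1)$ for the true sampler. It follows that

$$H(\pi_1)\le\mathcal E(\pi_1)\le(\rho+o(1))\log V\le(\rho+o(1))H(P).$$

Together with (2), this identifies both infima. ∎

**The constant on grids.** A token in round $k$ is clean exactly when the other $L-1$ tokens have no shared round before $k$. Writing $(n_1,\dots,n_N)$ for their multinomial round counts,

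$$\rho=\sum_k\delta_k\Pr(n_1\le1,\dots,n_{k-1}\le1).$$

This shows that $\delta_1\le\rho<1$ for $L\ge3$, and that $\rho\to\delta_1$ on a fixed grid. Mallows (1968) proves that multinomial counts satisfy $\Pr(n_j\le c_j\text{ for all }j)\le\prod_j\Pr(n_j\le c_j)$. On the equal grid, summing a geometric series gives

$$\rho\le\frac1{N\Pr\big(\operatorname{Bin}(L-1,1/N)\ge2\big)}.$$

The binomial probability is $\Omega(\min\{1,L^2/N^2\})$ for $L\ge3$, which gives the upper bound in (3). The numerical values in Section 2.1 follow from this display and $\rho\ge1/N$.

Conversely, a union bound shows that the first $k$ rounds contain a shared round with probability at most $kL^2/(2N^2)$. Hence $\rho\ge\frac12\min\{1,N/L^2\}$. Together with $\rho\ge1/N$, this proves (3).

### A.3 Proof of Theorem 2: collapse on a fixed vocabulary

In both parts take $w=e^{-\sqrt L}$. For each fixed $\lambda$, the coupling error in Lemma 1 is smaller than every inverse power of $L$, so we may analyze the ideal sampler.

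**Part (a).** The first $\lceil\sqrt L\rceil$ positions form one group, and every other position is a singleton. All labels lie in $\mathcal V$. Then $H(P)=(1-o(1))L\log V$.

List the words of $\mathcal V^L$ as $z_1,z_2,\dots$ in an order to be chosen, and set $D(z_j)\propto w^j$. Given any context, $D$ puts conditional mass at least $1-w$ on the first compatible word.

The first round draws $X_{S_1}$ uniformly, whatever the order. With probability $1-o(1)$, it includes disagreeing members of the large group. Let $z_J$ be the first word compatible with $X_{S_1}$. As long as the sampler follows $z_J$, that word remains the first compatible one, so each later draw departs from it with probability $O(w^\lambda)$. The output therefore equals $z_J$ with probability $1-o(1)$.

For a uniformly random order,

$$\mathbb E[J\mid S_1,X_{S_1}]=\frac{V^L+1}{V^{L-|S_1|}+1}\le V^{|S_1|}.$$

By Jensen's inequality, some fixed order has $\mathbb E\log J\le\delta_1L\log V$. Bounding entropy by cross-entropy against the law proportional to $1/j$ gives

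$$H(J)\le\mathbb E\log J+\log(1+L\log V).$$

Fano's inequality now yields $H(\pi_\lambda)\le(\delta_1+o(1))L\log V$.

**Part (b): the target.** Put $r=\lceil\log L\rceil$. Take $\lfloor(1-\varepsilon)L/r^b\rfloor$ disjoint blocks of positions, and identify each block with $[r]^b$. Every axis-parallel line in a block is a group with a binary label, so each of these tokens consists of $b$ bits. The remaining positions are singletons with labels in $\mathcal V$.

The marginals of $P_0$ are uniform. There are at most $bL/r=o(L)$ lines, so $H(P)=(\varepsilon+o(1))L\log V$.

Under $D$, the tokens are independent. Token $i$ equals $z_i$ with probability $1-1/r$ and is otherwise uniform. With $d$ denoting Hamming distance, $P\ge wD$ gives

$$-\log P(x)\le\sqrt L+2L/r+d(x,z)\log(rV).$$

In particular, $-\log P(x)=O(L\log r)$ for every $x$.

**Part (b): early and late failures.** For each line and each of its members, draw a fair bit in advance, to be used if that member must choose the label. A line *fails in round $k$* if $k$ is the first round to reveal any of its members and the bits of the members revealed in that round are not all equal. The context becomes inconsistent exactly at the earliest failure. Different blocks fail independently.

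Call a failure *early* if it occurs by round $k_0=\lceil N/\sqrt r\rceil$. Counting first rounds with exactly two members, a given line fails early with probability at least

$$\frac12\binom r2\frac1{N^2}\sum_{k=1}^{k_0}\Big(1-\frac kN\Big)^{r-2}=(1-o(1))\frac r{4N}.$$

Two lines share at most one position, so a failure of both requires two distinct pairs that each share a round. This has probability at most $r^4/N^2$. A block has $br^{b-1}$ lines, and $r$ is logarithmic in $N$. By Bonferroni's inequality, a block has an early failure with probability at least $(1-o(1))br^b/(4N)$. Multiplying over blocks,

$$\Pr(\text{no early failure})\le\beta+o(1).$$

A union bound over lines and pairs shows that some line fails after round $k_0$ with probability at most

$$\frac{bL}r\binom r2\frac1N\Big(1-\frac{k_0}N\Big)^{r-2}=O\big(re^{-\sqrt r}\big).$$

**Part (b): the three cases.** We split $\mathbb E[-\log P(X)]$ as follows.

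- *No failure.* This has probability at most $\beta+o(1)$. The output lies in the support of $P_0$, so $-\log P(X)\le H(P_0)+\log2$.
- *An early failure.* Every token after round $k_0$ is drawn from the tempered decoy and differs from $z_i$ with probability $O(r^{-\lambda})$. The expectation of $d(X,z)$ restricted to this event is $O(L(r^{-1/2}+r^{-\lambda}))$. The contribution is therefore $o(L)$.
- *Only late failures.* The contribution is $O(re^{-\sqrt r})\cdot O(L\log r)=o(L)$.

Summing gives $\mathcal E(\pi_\lambda)\le(\beta+o(1))H(P)$. Markov's inequality in the second case gives the claim about agreement with $z$. ∎

### A.4 Proof of Theorem 3: one topic survives

**Part (a).** Write $p^{(\lambda)}\propto p^\lambda$, and set $f_1=\bar p^{(\lambda)}$. For $1\le k<N$, define

$$m_k=\arg\max_m\sum_{j\le k}\delta_j\langle f_j,\log p_m\rangle,\qquad f_{k+1}=p_{m_k}^{(\lambda)},\tag{5}$$

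and assume that each maximizer is unique. At $\lambda=1$, the first maximizer is $m_\star$. Each later term adds $\delta_j\operatorname{KL}(p_{m_\star}\|\,p_m)\ge0$ to its lead over topic $m$. By induction, $m_\star$ is then the unique maximizer for every $k$.

Consider a reference process that draws all tokens of round $k$ independently from $f_k$. Its (round, token) pairs are i.i.d. across positions, so its output law is $(\sum_k\delta_kf_k)^{\otimes L}$. At $\lambda=1$, this is $\tilde p^{\otimes L}$.

In the reference process, the log-likelihood ratio of topic $m_k$ against any other topic $m$ after round $k$ is

$$\sum_{i=1}^L\mathbf 1\{i\in A_k\}\log\frac{p_{m_k}(X_i)}{p_m(X_i)}.$$

The summands are i.i.d. and bounded, and their mean is positive by (5). By Hoeffding's inequality, all of these ratios are $\Omega(L)$ except with probability $e^{-\Omega(L)}$. On that event, the exact conditional after round $k$ is within $e^{-\Omega(L)}$ of $p_{m_k}$, and its tempered version is within $e^{-\Omega(L)}$ of $f_{k+1}$.

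The first rounds of the two processes have the same law. Coupling the remaining draws proves the total variation bound. The entropy limit follows from Fano's inequality and $H(P)=L\sum_m\alpha_mH(p_m)+O(1)$.

**Part (b).** Put $\bar\xi=\sum_m\alpha_m\xi_m$ and $\|y\|^2=\sum_vy_v^2/p_v$. Then

$$\operatorname{KL}(\bar p\,\|\,p_m)=\tfrac12\varepsilon^2\|\xi_m-\bar\xi\|^2+O(\varepsilon^3).$$

For $m\ne m'$, the difference $\|\xi_m-\bar\xi\|^2-\|\xi_{m'}-\bar\xi\|^2$ is a nonzero polynomial in $\xi$, because it depends on a third topic through $\bar\xi$. So $\|\xi_m-\bar\xi\|$ almost surely has a unique minimizer $m(\xi)$. This minimizer satisfies $m(\xi)=m(-\xi)$, and it equals $m_\star$ for all sufficiently small $\varepsilon$. Expanding the entropies,

$$\Delta=\varepsilon(1-\delta_1)\big\langle\xi_{m(\xi)}-\bar\xi,\,-\log p\big\rangle+O(\varepsilon^2).$$

The inner product is odd in $\xi$. It is almost surely nonzero because $p$ is nonuniform, so it is negative with probability $1/2$. Bounded convergence completes the proof. ∎

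### A.5 Proofs of Theorems 4 and 5: the floor and the contraction

**Step 1: a profile for each sequence.** For $x\in\mathcal V^L$, define the nonnegative polynomial

$$\ell_x(a)=\sum_i\mathbb E_A[-\log P(x_i\mid x_A)],$$

where $A$ contains each position other than $i$ independently with probability $a$. Note that $\ell_x(0)=-\log\mu(x)$. We use the pointwise forms of two identities of Amin et al.:

$$\mathbb E_S[-\log Q^S(x)]=\sum_k\delta_k\ell_x(a_{k-1}),\qquad-\log P(x)=\int_0^1\ell_x(a)\,da.\tag{6}$$

The first holds on any grid, because a token in round $k$ sees each other token independently with probability $a_{k-1}$. For the second, give the positions independent uniform times and apply the chain rule in that order.

**Step 2: average over the shift.** Put $M=N-1$, and let $\nu_u$ be the reveal law of grid (4). Average the first identity in (6) over $u$. The three kinds of rounds contribute as follows.

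- The first round contributes $\ell_x(0)/(2M)$.
- The middle rounds contribute $\int_0^{1-1/M}\ell_x(a)\,da$.
- The last round contributes $\int_{1-1/M}^1M(1-a)\ell_x(a)\,da$.

Let $\phi(a)=\max\{0,1-M(1-a)\}$, which has integral $1/(2M)$. Using the second identity in (6),

$$\mathbb E_u\mathbb E_{S\sim\nu_u}[-\log Q^S(x)]=-\log P(x)+\int_0^1\phi(a)\,[\ell_x(0)-\ell_x(a)]\,da.\tag{7}$$

**Step 3: Theorem 4.** Let $\nu$ be the reveal law of the equal grid. For each $u$, Jensen's inequality gives

$$-\log\pi_1(x)\le\mathbb E_{S\sim\nu_u}[-\log Q^S(x)]+\operatorname{KL}(\nu_u\|\,\nu).$$

Both reveal laws are products over positions, so

$$\operatorname{KL}(\nu_u\|\,\nu)=L\Big[\log\frac NM+\frac{u\log u+(1-u)\log(1-u)}M\Big].$$

Its mean over $u$ is $L[\log(1+1/M)-1/(2M)]\le L/(2M)$. Now average over $u$ and apply (7) with $\ell_x\ge0$:

$$-\log\pi_1(x)\le-\log P(x)+\frac{L-\log\mu(x)}{2M}.$$

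This is the pointwise bound. It implies $\pi_1\ge\theta P$ with $\theta=(p_{\min}/e)^{L/(2M)}$. Thus $\pi_1$ is a mixture that gives weight $\theta$ to $P$, and concavity yields $H(\pi_1)\ge\theta H(P)$. ∎

**Step 4: Theorem 5(a).** Under $\mu$, the token $X_i$ is independent of $X_A$ and has law $P_i$. Therefore

$$\kappa(a):=\mathbb E_{X\sim\mu}[\ell_X(a)-\ell_X(0)]=\sum_i\mathbb E_A\mathbb E_{x_A\sim\mu}\operatorname{KL}\big(P_i\,\|\,P(X_i=\cdot\mid x_A)\big)\ge0.$$

If $\kappa(1)=0$, then each token is independent of all the others under $P$, which forces $P=\mu$. Hence $\kappa(1)>0$.

By Jensen's inequality, $-\log\bar\pi(x)$ is at most the left side of (7). Averaging over $x\sim\mu$ gives

$$\operatorname{KL}(\mu\,\|\,\bar\pi)\le\operatorname{KL}(\mu\,\|\,P)-\int_0^1\phi(a)\kappa(a)\,da.$$

The integral is positive because $\kappa$ is continuous and nonnegative, with $\kappa(1)>0$.

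**Step 5: Theorem 5(b).** On the equal grid, the nonempty rounds form a given ordered partition with $j$ blocks with probability $\binom NjN^{-L}$. So $\pi_1(x)$ is a polynomial in $1/N$. Its constant term comes from the sequential paths and equals $P(x)$. Write

$$\pi_1(x)=P(x)\big(1+U(x)/N+O(N^{-2})\big).$$

Jensen's inequality, (6) and the trapezoidal rule give

$$\log\frac{\pi_1(x)}{P(x)}\ge\int_0^1\ell_x(a)\,da-\frac1N\sum_{k=0}^{N-1}\ell_x(k/N)=\frac{\ell_x(1)-\ell_x(0)}{2N}+O(N^{-2}).$$

Since $\ell_x(1)-\ell_x(0)=G(x)$, we obtain $U\ge G/2$ pointwise. Also $\mathbb E_\mu G=\kappa(1)>0$. Hence $\mathbb E_\mu\log(\pi_1/P)>0$ for large $N$, which is the contraction.

Finally, the second-order expansion of KL gives $N^2\operatorname{KL}(P\,\|\,\pi_1)\to\frac12\mathbb E_PU^2$. We have $U^2\ge\frac14\max\{G,0\}^2$, and $G$ is positive somewhere because $\mathbb E_\mu G>0$. This proves the bound.

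**Step 6: Theorem 5(c).** Let $\mathcal V=\mathbb F_p$ for a large prime $p$. Let $P_C$ be the law of the values of a uniform polynomial of degree at most two at seven distinct points. Take $P=0.99\,\mu+0.01\,P_C$, where $\mu$ is uniform.

Call $x$ *generic* if no four of its coordinates fit such a polynomial. For generic $x$, the ratio $P(x_A)/\mu(x_A)$ is $1$ when $|A|\le3$ and $0.99$ otherwise. So $pP(x_i\mid x_A)$ is $0.99$ when $|A|=3$ and $1$ otherwise. With two equal rounds, $\Pr(|S_1|=3)=35/128$, and

$$\frac{\pi_1(x)}{\mu(x)}=1-\frac{35}{128}\big(1-0.99^4\big)<0.9893<0.99=\frac{P(x)}{\mu(x)}.$$

Nongeneric sequences have $\mu$-mass at most $35/p$, and every sequence satisfies $\log(P(x)/\pi_1(x))\ge\log(0.99\,p^{-7})$. Hence, for large $p$,

$$\operatorname{KL}(\mu\,\|\,\pi_1)-\operatorname{KL}(\mu\,\|\,P)=\mathbb E_\mu\log(P/\pi_1)>0.\qquad∎$$
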